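# Recursive Kernel Density Estimators Under Censoring and β-mixing: Sharp Uniform Rates on a Half-Line

Claude

*Autonomous unpublished manuscript*

**Abstract:** Strong uniform rates for recursive kernel density estimators with Kaplan–Meier weights are usually proved on compact sets on which the censoring survival function $\bar G$ stays away from zero. We remove this restriction. The lifetimes are polynomially β-mixing, with a finite mean and a smooth density $f$, and the censoring times are i.i.d., continuous and independent of them. Under a tail bound on $f$ in terms of $\bar G$ and a mild bound on the hazard rate, we give a series criterion that is necessary and sufficient for a prescribed rate to hold on a half-line. Clipping the weights removes the need for both the criterion and the hazard bound. Suppose in particular that the bivariate densities and the hazard rate are bounded, $\beta(n)=O(n^{-2})$ and $\bar G\asymp\bar F^{\rho}$. With the standard stepsize and bandwidth, the usual estimator keeps the rate $(\log n/n)^{2/5}$ if and only if $\rho\le2/3$, and is strongly uniformly consistent if and only if $\rho\le4$. The clipped estimator, tuned to $\max(\rho,1)$, has the rate $(\log n/n)^{2/(3+2\max(\rho,1))}$. No estimator improves on this rate throughout the class.

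**Keywords:** Censored Data, Recursive Kernel Estimator, Kaplan–Meier Weights, Almost Sure Convergence, β-mixing

## 1. Introduction

Consider a strictly stationary sequence of positive lifetimes $(T_n)$ with distribution function $F$ and density $f$. They are censored on the right by positive variables $(C_n)$ with distribution function $G$, so that we observe $Y_n=\min(T_n,C_n)$ and $\delta_n=\mathbb 1\{T_n\le C_n\}$. We write $\bar F=1-F$ and $\bar G=1-G$. Dependence is measured by
$$\beta(n)=\sup\ \tfrac12\sum_{i,j}|\mathbb P(A_i\cap B_j)-\mathbb P(A_i)\mathbb P(B_j)|,$$
where the supremum is over $m\ge1$ and finite partitions $(A_i)\subset\sigma(T_k,k\le m)$ and $(B_j)\subset\sigma(T_k,k\ge m+n)$.

Let $R_n(u)=\#\{l\le n:Y_l\ge u\}$. The Kaplan–Meier estimator [9] of $\bar G$ is
$$\bar G_n(t)=\prod_{l\le n:\ \delta_l=0,\ Y_l\le t}\Big(1-\frac1{R_n(Y_l)}\Big).$$
Given a kernel $K$, stepsizes $\gamma_n$ and bandwidths $h_n$, put $\hat f_0=0$ and
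$$\hat f_n(t)=(1-\gamma_n)\hat f_{n-1}(t)+\frac{\gamma_n\,\delta_n}{h_n\,\bar G_n(Y_n-)}K\Big(\frac{t-Y_n}{h_n}\Big).\tag{1}$$
This is the scheme of Mokkadem, Pelletier and Slaoui [15], adapted to censoring in [17] and [14]. Each weight is computed once, when its observation arrives. We do not treat the variant that recomputes all past weights at each step.

Mar, Diouf and Deme [14] state that
$$\sup_{t\in[0,\tau]}|\hat f_n(t)-f(t)|=O\Big(\max\Big\{\sqrt{\frac{\log n}{nh_n}},\,h_n^2\Big\}\Big)\quad\text{a.s.}\tag{2}$$
for fixed $\tau$, when $\beta(n)=O(n^{-\nu})$ with $\nu>4$. Their argument divides by $\bar G(\tau)$. For nonrecursive estimators, rates on fixed intervals were obtained by Diehl and Stute [3] for independent data and by Liebscher [13] under strong mixing. Related work includes [10] on recursive estimators under mixing, [20, 21] on uniform rates for uncensored mixing data, and [16] on one-pass inference for hazard functions.

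Less is known about the right tail, where the weights in (1) can be unbounded. The Kaplan–Meier estimator itself has been studied on the whole line [2, 5, 18]. For densities, the closest result we know is that of Giné and Guillou [6], for independent data and the nonrecursive estimator. It leaves out the range of the top fraction $p_n$ of the observations, and its rate carries an extra factor $p_n^{-1/2}$. Giné, Koltchinskii and Zinn [7] give necessary and sufficient conditions for uniform rates with deterministic unbounded weights, for uncensored independent data.

We take the supremum over an entire half-line, with the random weights of (1). To our knowledge, the criterion and the optimal rates below are new even for independent lifetimes. The proofs condition on the lifetimes, which separates dependence from censoring. The martingale approach to Kaplan–Meier ratios comes from Gill [5] and Zhou [22], and clipping weights is a familiar device in importance sampling [8]. Our criterion is related to the Robbins–Siegmund–Klass test for partial maxima [11].

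## 2. Hypotheses and Main Results

A positive sequence belongs to $\mathcal{GS}(x)$ if $n(1-v_{n-1}/v_n)\to x$. Let $J\subset[0,\infty)$ be a nondegenerate closed interval, bounded or not, and let $J'=\{t:\operatorname{dist}(t,J)<\eta\}$ for some $\eta>0$.

$\mathbf M_1$. $(T_n)$ is strictly stationary, $f$ is bounded and $\mathbb ET_1<\infty$.

$\mathbf M_2$. The $C_n$ are i.i.d. and independent of $(T_n)$, and $G$ is continuous.

$\mathbf K$. $K$ is a compactly supported Lipschitz density with $\int uK(u)\,du=0$.

$\mathbf H$. $\gamma_n\in(0,1)$, $(\gamma_n)\in\mathcal{GS}(-\alpha)$ and $(h_n)\in\mathcal{GS}(-a)$, with $0<a<\alpha\le1$. Moreover $(n\gamma_n)^{-1}\to\xi<1/(2a)$.

$\mathbf D_1$. The density $f$, extended by zero to $(-\infty,0)$, has a Lipschitz derivative on $J'$.

$\mathbf D_2$. $\beta(n)=O(n^{-\nu})$ for some $\nu>2/(\alpha-a)-1$. For some $\theta\in[0,1]$, all $k\ge2$ and all intervals $A$,
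$$\mathbb P(T_1\in A,\ T_k\in A)\le C|A|^{1+\theta}.$$

These six hypotheses are assumed throughout. The last inequality always holds with $\theta=0$, and it holds with $\theta=1$ if the bivariate densities are uniformly bounded. One further hypothesis is used only where stated.

$\mathbf D_3$. $f\le C\bar F^{\omega}$ for some $\omega>2/3$.

It holds when the hazard rate is bounded. By (8) below, its version with $\omega=2/3$ is automatic on $J$.

Put
$$r_n=\sqrt{\gamma_n\log n/h_n},\qquad d=\max\{0,\ 1-(1+\theta)(1-1/\nu)\}.$$
Thus $d=0$ if $\theta=1$ and $\nu\ge2$. We fix an *admissible rate*, that is, a sequence $\varepsilon_n\to0$ in some $\mathcal{GS}(-\kappa)$ with $\varepsilon_n\ge c\max\{h_n^2,\ r_nh_n^{-d/2}\}$. When $d=0$, one may take $\varepsilon_n=\max\{r_n,h_n^2\}$. Define
$$L_n=\frac{\varepsilon_nh_n}{\gamma_n},\qquad g_n=\frac{\log n}{L_n},\qquad s_n=F^{-1}\Big(1-\frac{L_n}n\Big)\quad(n\text{ large}).$$
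The *clipped estimator* $\hat f_n^c$ is defined by (1) with $\max\{\bar G_n(Y_n-),g_n\}$ in place of $\bar G_n(Y_n-)$.

Two conditions govern the tail:
$$f(t)\le C\varepsilon_n\big(1+\bar G(t)/g_n\big)\quad\text{for all }t\in J'\text{ and all large }n,\tag{V}$$
$$\sum_n\frac1n\exp\{-ML_n\bar G(s_n)\}<\infty\quad\text{for some }M>0.\tag{S}$$
Since $\varepsilon_n/g_n=\varepsilon_n^2/r_n^2\ge c$, condition (V) holds whenever $f\le C\bar G$. Condition (S) holds if $L_n\bar G(s_n)\ge c\log\log n$, and fails if $L_n\bar G(s_n)=o(\log\log n)$. We write $\|\cdot\|$ for the supremum norm on $J$.

*Theorem* 2.1. Under (V), $\|\hat f_n^c-f\|=O(\varepsilon_n)$ a.s. If $\inf_{J'}\bar G>0$, then (V) holds and $\hat f_n$ satisfies the same bound.

*Theorem* 2.2. Let $J=[t_0,\infty)$ with $\bar G(t_0)>0$, and assume (V) and $\mathbf D_3$. Then
$$\sup_{t\ge t_0}|\hat f_n(t)-f(t)|=O(\varepsilon_n)\ \text{ a.s.}\quad\text{if and only if (S) holds.}$$
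If (S) fails, then $\limsup\|\hat f_n-f\|/\varepsilon_n=\infty$ a.s., and this part does not need $\mathbf D_3$.

For $\rho>0$, let $\varepsilon_n^*=(\log n/n)^{2/(3+2\max(\rho,1))}$.

*Theorem* 2.3. (i) There is $c>0$ such that, for $\hat f_n$ and likewise for $\hat f_n^c$,
$$\limsup_{n\to\infty}\frac{\|\hat f_n-f\|}{r_n}\ge c\sup_{t\in J,\ f(t)>0}\Big(\frac{f(t)G(t)}{\bar G(t)}\Big)^{1/2}\quad\text{a.s.}$$

(ii) Let $J=[0,\infty)$, let $\bar G(t)=e^{-\rho t}$ be known, and let the lifetimes be i.i.d. For every sequence of estimators $f_n$ there is a density $f$ satisfying $\mathbf D_1$, $f\le16\bar F$ and $\bar G\asymp\bar F^\rho$, for which $\limsup\|f_n-f\|/\varepsilon_n^*>0$ with probability at least $1/2$.

*Corollary* 2.1. Let $J=[t_0,\infty)$, $\bar G(t_0)>0$, $d=0$, $h_n^2=O(r_n)$ and $\varepsilon_n=r_n$. Then $\|\hat f_n^c-f\|=O(r_n)$ a.s. if and only if $f\le C\bar G$ for some $C$. Under $\mathbf D_3$, $\|\hat f_n-f\|=O(r_n)$ a.s. if and only if both $f\le C\bar G$ and (S) hold.

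*Corollary* 2.2. Let $J=[t_0,\infty)$, $\gamma_n=1/(n+1)$, $\theta=1$ and $\nu\ge2$. Suppose that $f\le C\bar F$ and $\bar G\asymp\bar F^\rho$.

(a) Take $h_n=(\log n/n)^{1/5}$ for $n\ge2$. If $\rho\le2/3$, then $\|\hat f_n-f\|=O((\log n/n)^{2/5})$ a.s. If $\rho>2/3$, then
$$\limsup_{n\to\infty}\ h_n\Big(\frac n{\log\log n}\Big)^{1/(1+\rho)}\|\hat f_n-f\|$$
is a.s. positive, and it is a.s. finite when $\rho\le4$. In particular, $\|\hat f_n-f\|\to0$ a.s. if and only if $\rho\le4$.

(b) Take $\varepsilon_n=\varepsilon_n^*$ and $h_n=\sqrt{\varepsilon^*_n}$ for $n\ge2$. Then $\|\hat f_n^c-f\|=O(\varepsilon_n^*)$ a.s., for every $\rho>0$.

When $\bar G=\bar F^\rho$, the censored proportion is $\rho/(1+\rho)$. The thresholds $\rho=2/3$, $1$ and $4$ then correspond to 40%, 50% and 80% censoring.

On compact sets, Theorem 2.1 gives a corrected form of (2). For $\alpha=1$, $a=1/5$ and bounded bivariate densities it needs only $\nu\ge2$. Corrections are unavoidable. Theorem 2.3(i) shows that $1/n$ must be replaced by $\gamma_n$ in (2), and the next proposition shows that some condition on pairs is needed.

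*Proposition* 2.1. Let $\gamma_n=1/(n+1)$ and $h_n=n^{-1/5}$. There is a model with $T_1$ uniform on $[0,1]$, $G(1)=0$ and $\beta(n)=O(n^{-\nu})$ for every $\nu$, in which (2) fails at $t=1/2$ with positive probability.

The proofs rest on five lemmas, for which we need some notation. Let $\mathbb P_T$ and $\mathbb E_T$ denote conditioning on all the lifetimes. The letter $N$ runs over powers of $2$, and $h,\gamma,\varepsilon,L,g$ without an index are evaluated at $N$. We have $(L_n)\in\mathcal{GS}(\lambda)$ with $\lambda=\alpha-a-\kappa$, and
$$\frac1{\nu+1}<\frac{\alpha-a}2\le\lambda<1.$$

Split each $(N,2N]$ into consecutive *blocks* of length $\asymp1/\gamma$. Let $Q_n=\prod_{k\le n}(1-\gamma_k)$. For $n$ in a block $(m,m']$ and weights $w=(w_k)$, put
$$S_n[w](t)=\sum_{m<k\le n}\frac{Q_n}{Q_k}\gamma_k\Big\{\frac{w_k}{h_k}K\Big(\frac{t-T_k}{h_k}\Big)-f(t)\Big\}.$$
Finally, let
$$U_k(t)=\prod_{l<k:\ \delta_l=0,\ Y_l\le t}\Big(1+\frac1{R_{k-1}(Y_l)}\Big),\qquad\mu_k(t)=\bar G(t)\,\#\{l<k:T_l>t\},$$
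and set $W_k=U_k(T_k)$ and $W_k^c=\min(W_k,1/g_k)$. On $\{\delta_k=1\}$ we have $W_k=1/\bar G_k(Y_k-)$ a.s. Note that $W_k$ does not involve $C_k$.

*Lemma* 2.1. Let $b>1/(\nu+1)$. Almost surely, for all large $N$, all integer intervals $B\subset[1,2N]$ and all $\psi:\mathbb R\to[0,1]$ whose level sets $\{\psi>u\}$ are intervals,
$$\tfrac12|B|\,\mathbb E\psi(T_1)-N^b\le\sum_{k\in B}\psi(T_k)\le2|B|\,\mathbb E\psi(T_1)+N^b.$$

*Lemma* 2.2. $\|S_n[1]\|=O(\varepsilon_n)$ a.s.

*Lemma* 2.3. For any values of the lifetimes, all $k$ and $t$, all integers $p\ge1$ and all $x\in(0,1]$,
$$\mathbb E_T\big(U_k(t)\bar G(t)\big)^p\le p!,\qquad\mathbb P_T\big(|U_k(t)\bar G(t)-1|>x\big)\le Ce^{-c\mu_k(t)x^2},$$
with absolute constants.

*Lemma* 2.4. Under (V), $\|S_n[\delta W^c]-S_n[1]\|=O(\varepsilon_n)$ a.s.

*Lemma* 2.5. Suppose that $\bar G(T_1)>0$ a.s. Let $(L_n)$ be any sequence in $\mathcal{GS}(\lambda)$ with $1/(\nu+1)<\lambda<1$, and define $s_n$ and (S) from it. Then $\limsup\delta_nW_n/L_n$ is a.s. finite if (S) holds, and a.s. infinite otherwise.

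## 3. Proofs

The constants $c,C>0$ may change from line to line. From Section 3.2 on, $b$ is fixed in $(1/(\nu+1),\lambda)$, so that $N^b\le LN^{-c}$ for large $N$.

### *3.1. Proof of Lemma 2.1*

Take $b_0\in(1/(\nu+1),\min(b,1))$ and cut $[1,2N]$ into pieces of length $\ell=\lceil N^{b_0}\rceil$. By Berbee's coupling lemma [1], the odd pieces coincide with mutually independent copies outside an event of probability at most $C(N/\ell)\beta(\ell)$. The same holds for the even pieces. These probabilities are summable over powers of $2$.

Consider, for each $N$, polynomially many deterministic arrays $(\psi_k)_{k\le2N}$ of uniformly bounded functions. Bernstein's inequality and the Borel–Cantelli lemma show that a.s., for large $N$ and all these arrays,
$$\Big|\sum_k\big(\psi_k(T_k)-\mathbb E\psi_k(T_k)\big)\Big|\le C\big(\sqrt{v\log N}+\ell\log N\big),\tag{3}$$
where $v$ is the sum, over the pieces, of the variances of their sums.

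Apply this to $\psi_k=\mathbb 1_A\mathbb 1\{k\in B\}$, where the endpoints of $A$ are quantiles of $F$ of orders $i/N$. Then $v\le\ell|B|\mathbb P(T_1\in A)$, so the right side of (3) is at most $\frac12|B|\mathbb P(T_1\in A)+C\ell\log N$. Up to a null set, any interval lies between two such intervals whose probabilities differ by $O(1/N)$. This proves the lemma for indicators. The general case follows from $\psi=\int_0^1\mathbb 1\{\psi>u\}du$. ∎

### *3.2. Proof of Lemma 2.2*

Within a block, $Q_n/Q_k\asymp1$. Hence
$$S_n[w](t)=\frac\gamma h\sum_{m<k\le n}a_k(t)w_k-\Big(1-\frac{Q_n}{Q_m}\Big)f(t),\tag{4}$$
where
$$a_k(t)=\frac{hQ_n\gamma_k}{\gamma Q_kh_k}K\Big(\frac{t-T_k}{h_k}\Big),\qquad0\le a_k(t)\le C\,\mathbb 1\{T_k\in I_t\},\tag{5}$$
and $I_t=[t-Ch,t+Ch]$. By $\mathbf D_2$, the variance of a sum of $j$ consecutive terms $a_k(t)$ is at most
$$Cj\Big(h+\sum_{i\ge1}\min(h^{1+\theta},i^{-\nu})\Big)\le Cjh^{1-d}.\tag{6}$$
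Apply (3) for all $n\in(N,2N]$ and all $t$ in a grid of mesh $N^{-4}$ in $J\cap[0,3N]$. We obtain
$$\Big|\sum_k\big(a_k(t)-\mathbb Ea_k(t)\big)\Big|\le C\sqrt{h^{1-d}\log N/\gamma}+N^b\le CL.\tag{7}$$
Since $K$ is Lipschitz, this extends to all $t\in J\cap[0,3N]$. Taylor's formula gives $\mathbb ES_n[1](t)=O(h^2)$ uniformly on $J$. As $\gamma L/h=\varepsilon$, the bound follows for $t\le3N$.

Next, $f\ge0$ and $\mathbf D_1$ give $|f'(t)|\le f(t)/u+Cu$ when $\operatorname{dist}(t,J)\le\eta/2$ and $0<u<\eta/2$. Choosing $u=c\sqrt{f(t)}$ shows that, within distance $\eta/4$ of $J$,
$$\sqrt f\ \text{ is Lipschitz}\qquad\text{and}\qquad\bar F\ge cf^{3/2}.\tag{8}$$
Since $\mathbb ET_1<\infty$, a.s. $\max_{k\le2N}T_k\le2N$ for large $N$. For $t\in J$ with $t>3N$, all the $a_k(t)$ then vanish, and (8) gives $f(t)\le CN^{-2/3}\le C\varepsilon$. ∎

### *3.3. Proof of Lemma 2.3*

We may assume $\bar G(t)>0$. Write $R=R_{k-1}$ and $\Lambda=-\log\bar G$. Under $\mathbb P_T$, the process counting the censored observations among the first $k-1$ has compensator $\int R\,d\Lambda$. For bounded predictable $\phi>-1$, the stochastic exponential
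$$\mathcal E(t)=\prod_{l<k:\ \delta_l=0,\ Y_l\le t}\big(1+\phi(Y_l)\big)\ \exp\Big(-\int_0^t\phi R\,d\Lambda\Big)$$
is a nonnegative local martingale, so $\mathbb E_T\mathcal E(t)\le1$. As $G$ is continuous, the values $R(Y_l)$ at the censored observations are *distinct* positive integers.

Take $\phi=p\mathbb 1\{R>0\}/R$. Since $(1+1/j)^p\ge1+p/j$,
$$\big(U_k(t)\bar G(t)\big)^p\le\mathcal E(t)\prod_{j\ge1}\frac{(1+1/j)^p}{1+p/j}=p!\,\mathcal E(t).$$
This is the first bound.

For the second we may assume $\mu=\mu_k(t)\ge2$. For real $p$ with $|p|\le\mu/4$, take $\phi=p\mathbb 1\{R\ge\mu/2\}/R$. For $j\ge\mu/2$ we have
$$p\log(1+1/j)-\log(1+p/j)\le(p^2+|p|)/j^2.$$
Summing over $j\ge\mu/2$ gives
$$\mathbb E_T\big[(U_k(t)\bar G(t))^p;\ R(t)\ge\mu/2\big]\le\exp(1+4p^2/\mu).$$
Apply Markov's inequality with $p=\pm\mu x/16$, noting that $|z-1|>x$ implies $|\log z|>x/2$. Finally, $R(t)$ dominates a binomial variable of mean $\mu$, so $\mathbb P_T(R(t)<\mu/2)\le e^{-\mu/8}$. ∎

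Put $Z_k=W_k\bar G(T_k)$. By Lemma 2.3 and the Borel–Cantelli lemma, there is $C_0$ such that a.s., for large $k$,
$$Z_k\le6\log k,\qquad\text{and}\qquad|Z_k-1|\le\sqrt{\frac{C_0\log k}{\mu_k(T_k)}}\ \text{ if }\ \mu_k(T_k)\ge C_0\log k.\tag{9}$$

### *3.4. Proof of Lemma 2.4*

We first control the large values of $Z_k$. Let
$$\Xi_N=\sum_{N<k\le2N}Z_k\,\mathbb 1\{Z_k>2,\ \bar G(T_k)>g\}.$$
If $\bar G(T_k)>g$, Lemma 2.1 gives $\mu_k(T_k)\ge gN\bar F(T_k)/2-1$. By the inequalities of Minkowski and Hölder, Lemma 2.3, and Lemma 2.1 again,
$$(\mathbb E_T\Xi_N^2)^{1/2}\le C\sum_{N<k\le2N}e^{-cgN\bar F(T_k)}\le C\Big(\frac1g+N^b\Big)\le\frac{CL}{\log N}.$$
Thus $\mathbb P_T(\Xi_N>L)\le C(\log N)^{-2}$, which is summable over powers of $2$. So a.s. $\Xi_N\le L$ for large $N$.

Put $Z_k^c=W_k^c\bar G(T_k)$. By (4), it suffices to bound by $CL$ each of the two sums on the right of
$$\sum_ka_k(t)(\delta_kW_k^c-1)=\sum_ka_k(t)(Z_k^c-1)+\sum_ka_k(t)W_k^c\big(\delta_k-\bar G(T_k)\big).\tag{10}$$
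Let $\sum'$ denote summation over the $k$ in the block with $T_k\in I_t$. We claim that a.s., for large $N$ and all $t\in J$,
$$\sum\nolimits'|Z_k^c-1|\le CL,\qquad\sum\nolimits'Z_k^cW_k^c\le CL/g.\tag{11}$$
Let $y=f(t)/\varepsilon$, and let $y_0$ be a large constant.

*Case $y\ge y_0$.* Since $h\le C\sqrt\varepsilon$, (8) gives $f\asymp y\varepsilon$ on $I_t$. On this interval, (V) gives $\bar G\ge cyg$, and (8) gives $N\bar F\ge cNy\varepsilon h\ge cyL$. By Lemma 2.1, $\sum'$ has at most $CyL$ terms, and each has $\mu_k(T_k)\ge cy^2\log N$. By (9), $|Z_k-1|\le C/y$ and $W_k\le C/(yg)$. For $y_0$ large, none of these weights is clipped, and (11) follows.

*Case $y<y_0$.* Now $f\le C\varepsilon$ on $I_t$, so $\sum'$ has at most $CL$ terms. If $\bar G(T_k)\le g$, then $Z_k^c\le g/g_k\le C$. Hence $\sum'Z_k^c\le CL+\Xi_N\le CL$. Since $W_k^c\le C/g$, (11) follows again.

The first sum in (10) is therefore $O(L)$. Under $\mathbb P_T$, the second is a martingale for the filtration generated by the $C_k$. Its increments are at most $C/g=CL/\log N$. When (11) holds, its predictable variation is at most $CL^2/\log N$.

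For increments bounded by $u$, Freedman's inequality [4] says that the probability of an absolute value above $x$ together with a variation at most $v$ is at most $2\exp\{-x^2/(2v+2ux)\}$. With $x=AL$ and $A\ge1$, this is at most $2N^{-cA}$. Take $A$ large and use a union bound over $n$ and the grid of Section 3.2. The Lipschitz property extends the bound to $J\cap[0,3N]$, and beyond $3N$ the sums vanish. ∎

### *3.5. Proof of Lemma 2.5*

Put $x(n)=L_n\bar G(s_n)$ and $\bar H=\bar F\bar G$. For $N\le n\le2N$ we have $cx(2N)\le x(n)\le Cx(N)$. So (S) is equivalent to
$$\sum_Ne^{-Mx(N)}<\infty\quad\text{for some }M.\tag{12}$$
Since the values $R_{k-1}(Y_l)$ at censored observations are distinct,
$$U_k(t)\le U_k(s)\big(1+R_{k-1}(s+)\big)\qquad(s\le t),\tag{13}$$
with equality if all the observations beyond $s$ are censored by time $t$.

**Sufficiency.** Under (12), $x(N)\to\infty$. Fix $D\ge1$ and choose $s^*\le s_N$ with $\bar F(s^*)=DL/N$. Put $z=N\bar H(s^*)\ge Dx(N)$.

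For $k\in(N,2N]$ let $\sigma_k=\min(T_k,s^*)$. Call $k$ *bad* if $U_k(\sigma_k)\bar G(\sigma_k)>2$ or $R_{k-1}(\sigma_k+)>2\mu_k(\sigma_k)$. Lemma 2.1 gives $\mu_k(\sigma_k)\ge N\bar H(\sigma_k)/4$. Badness does not involve $C_k$. So Lemma 2.3 and the binomial tail bound give
$$\mathbb P_T(\text{some uncensored }k\in(N,2N]\text{ is bad})\le C\sum_k\bar G(T_k)\,e^{-c\max\{N\bar H(T_k),\,z\}}.\tag{14}$$

For $v\ge z$, let $t_v\le s^*$ be the least $t\ge0$ with $N\bar H(t)\le v$. By Lemma 2.1,
$$\sum_k\bar G(T_k)\mathbb 1\{T_k\ge t_v\}\le3N\bar H(t_v)\le3v.$$
Summing over $v=2^jz$ bounds (14) by $Ce^{-cz}\le Ce^{-cDx(N)}$, with $c$ independent of $D$. For large $D$ this is summable, so a.s. only finitely many uncensored indices are bad.

Let $k$ not be bad. If $T_k\le s^*$, then $W_k\le2/\bar G(s^*)\le2L$. If $T_k>s^*$, then (13) and Lemma 2.1 give
$$W_k\le\frac{2+4\mu_k(s^*)}{\bar G(s^*)}\le CDL.$$
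Hence $\delta_kW_k=O(L_k)$ a.s.

**Necessity.** Adding one observation multiplies $U_k(t)$ by a factor in $[1/2,2]$. Indeed, it creates at most one new factor, which is at most $2$, and
$$\prod_{j\ge1}\frac{1+1/(j+1)}{1+1/j}=\frac12.$$
So $\{\delta_kW_k=O(L_k)\}$ is, up to a null set, a tail event of the β-mixing sequence $(T_k,C_k)$. Its probability is therefore $0$ or $1$. We assume that it is $1$ and that (12) fails, and derive a contradiction.

*Step 1: $x(N)$ is bounded below.* Choose $A$ such that, with probability at least $1/2$, $\delta_kW_k\le AL_N$ for all $N$ and all $k\in(N,2N]$. Choose $u_N$ with $\bar G(u_N)=1/(3AL_N)$, and put $m_N=N\int_{u_N}^\infty\bar G\,dF$.

Suppose that $m_N\to\infty$ along a subsequence. Consider the uncensored $k\in(N,2N]$ with $T_k>u_N$. By Lemma 2.1, their conditional expected number is $\asymp m_N$, and $\mu_k(u_N)\ge cm_N$. With probability tending to one, such a $k$ exists. By Lemma 2.3, all of them have $U_k(u_N)\bar G(u_N)\ge1/2$, except with conditional probability at most $Cm_Ne^{-cm_N}$. This gives $\delta_kW_k\ge3AL_N/2$ and contradicts the choice of $A$.

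Thus $m_N\le C$, and so $\mathbb P(u_N<T_1\le u_{2N})\le CL_N/N$. Summing, and using $\bar G(T_1)>0$ a.s., we get $\bar F(u_N)\le CL_N/N$. For a fixed large power of two $D$, it follows that $u_{DN}>s_N$. Hence $x(N)\ge c_0>0$ for large $N$.

*Step 2: selection of scales.* Fix a power of two $D$ with $L_N\ge4L_{N/D}$ for large $N$. Call $N$ *good* if
$$x(N)\le\log N,\qquad x(N/D)\ge x(N)/2,\qquad x(2N)\ge x(N)/2.$$
If $x(N')<x(N)/2$, then $e^{-Mx(N)}\le e^{-Mc_0}e^{-Mx(N')}$. So in any partial sum of (12), the terms that are not good contribute at most $2e^{-Mc_0}$ times that sum, plus a constant. It follows that $\sum_{N\text{ good}}e^{-Mx(N)}=\infty$ for all large $M$, and hence for all $M$.

Fix a large power of two $M$. In the rest of this proof, $c$ and $C$ do not depend on $M$. For good $N$ write $s=s_N$. The second condition provides $s'\in[s_{N/D},s)$ with $\bar G(s')=2\bar G(s)$, and then $\bar F(s')\le CL/N$. The third gives $\int_s^\infty\bar G\,dF\ge cx(N)/N$.

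Call $l$ *special* for $N$ if $T_l>s'$ and $C_l\ge\min(T_l,s)$. Let $\pi_l$ be the $\mathbb P_T$-probability of this event. Since $\bar G(s)\le\log N/L$, we have $\pi_l\le1/2$ for large $N$. Lemma 2.1 gives, for all integer intervals $B\subset[1,2MN]$,
$$\sum_{l\in B}\pi_l\le C\frac{x(N)|B|}N+o(1),\qquad\sum_{l\in B}\bar G(T_l)\mathbb 1\{T_l>s\}\ge c\frac{x(N)|B|}N-o(1).\tag{15}$$
Let $\tau_N$ be the first special index and let $A_N=\{\tau_N>MN\}$. Then $\mathbb P_T(A_N)\ge e^{-CMx(N)}$.

*Step 3: a large weight.* Let $B_N=(MN,\,MN+\lceil N/x(N)\rceil]$, which lies in $[1,2MN]$. Fix $k\in B_N$ and condition also on $\{\tau_N\ge k\}$.

The variables $C_l$, $l<k$, remain independent. Each is either unchanged or conditioned to lie below a fixed point, so its hazard measure dominates $d\Lambda$ while it is at risk. Hence $\bar G_{k-1}/\bar G$, stopped when nobody is at risk, is a nonnegative supermartingale on $[0,s']$. With $R'=R_{k-1}(s'+)$, the event $\{R'\ge1,\ \bar G_{k-1}(s')\ge4\bar G(s')\}$ thus has probability at most $1/4$.

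Let $q=\#\{l<k:T_l>s\}$, so that $q\ge ML/4$ by Lemma 2.1. Each of these $q$ individuals has $Y_l>s'$ with probability at least $\bar G(s)$, and $q\bar G(s)\ge Mc_0/4$. For large $M$, therefore, $R'\ge q\bar G(s)/2$ with probability at least $3/4$.

When $R'\ge1$,
$$U_k(s')\bar G_{k-1}(s')\ge\prod_{j\ge2}(1-j^{-2})=\tfrac12.$$
Moreover, all $R'$ individuals are censored before $s$, so (13) is an equality on $[s',s]$. With conditional probability at least $1/2$ we obtain
$$U_k(s)\ge\frac{R'}{8\bar G(s')}\ge\frac q{32}\ge\frac{ML}{128}.$$

Let $E_N\subset A_N$ be the event that $\tau_N=k$ for some $k\in B_N$ with $\delta_k=1$, $T_k>s$ and $W_k\ge ML/128$. By (15),
$$\mathbb P_T(E_N)\ge\frac12\sum_{k\in B_N}\mathbb P_T(\tau_N\ge k)\,\bar G(T_k)\mathbb 1\{T_k>s\}\ge c\,\mathbb P_T(A_N).$$

*Step 4: second moments.* Let $N<N'$ be large and good. On $A_N\cap A_{N'}$, no index in $(MN,MN']$ is special for $N'$, and this last event is $\mathbb P_T$-independent of $A_N$. By (15) at the scale $N'$,
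$$\mathbb P_T(A_N\cap A_{N'})\le C\,\mathbb P_T(A_N)\,\mathbb P_T(A_{N'})\exp\{CMx(N')N/N'\}.$$
The exponential is at most $C$ if $\log_2(N'/N)\ge Mx(N')$. Otherwise, the weight $v_{N'}=(Mx(N'))^{-2}$ is at most $(\log_2(N'/N))^{-2}$.

Put $X=\sum v_N\mathbb 1_{E_N}$ and $\Sigma=\sum v_N\mathbb P_T(A_N)$, both sums being over the good $N\in[N_1,N_2]$. We have shown that
$$\mathbb E_TX\ge c\Sigma,\qquad\mathbb E_TX^2\le C(\Sigma^2+\Sigma).$$
By Step 2, $\Sigma\to\infty$ as $N_2\to\infty$. The Cauchy–Schwarz inequality gives $\mathbb P_T(X>0)\ge c$ for large $N_2$. Letting $N_1\to\infty$, we find that $E_N$ occurs infinitely often with probability at least $c$.

Since $L_{2MN}/L_N\to(2M)^\lambda$, we get $\limsup\delta_kW_k/L_k\ge cM^{1-\lambda}$ with probability at least $c$. Letting $M\to\infty$ gives the contradiction. ∎

### *3.6. Proof of Theorem 2.1*

Let $e_n$ be the error of the recursion with weights $w$. For $n$ in the block $(m,m']$,
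$$e_n=(Q_n/Q_m)\,e_m+S_n[w].\tag{16}$$
We have $\kappa\xi\le2a\xi<1$ and
$$\frac{\varepsilon_n}{Q_n}-\frac{\varepsilon_{n-1}}{Q_{n-1}}=(1-\kappa\xi+o(1))\frac{\gamma_n\varepsilon_n}{Q_n}.$$
Hence $\varepsilon_n/Q_n\to\infty$ and $\sum_{k\le n}\gamma_k\varepsilon_k/Q_k=O(\varepsilon_n/Q_n)$, as in [15, Lemma 2]. The sum of the $\gamma_k$ over a block is $\asymp1$. Dividing (16) by $Q_n$ and summing over blocks, we see that
$$\|S_n[w]\|=O(\varepsilon_n)\quad\text{implies}\quad\|e_n\|=O(\varepsilon_n).\tag{17}$$
Lemmas 2.2 and 2.4 now prove the first assertion.

If $\inf_{J'}\bar G>0$, then $f\le C\bar G$ on $J'$, so (V) holds. By (9), $W_k\le C\log k<1/g_k$ for all large $k$ with $T_k\in J'$. Thus $S_n[\delta W]=S_n[\delta W^c]$ on $J$ for large $n$, and (17) applies again. ∎

### *3.7. Proof of Theorem 2.2*

By (V), $f=0$ wherever $\bar G=0$. So Lemma 2.5 applies.

Assume (S), so that $\delta_kW_k=O(L_k)$ a.s. By (9), an index $k\in(N,2N]$ with $W_k\ne W_k^c$ has $\bar G(T_k)\le g^*:=C(\log N)^2/L$.

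Choose a power of two $N'=N^{1-o(1)}$ with $L_{N'}<1/g^*$. Since $x(N')\to\infty$, we have $\bar G(s_{N'})>g^*$. On the set $\{\bar G\le g^*\}$ we thus have $\bar F\le L_{N'}/N'=N^{\lambda-1+o(1)}$. Moreover $\omega(1-\lambda)\ge\omega(a+\kappa)>\kappa$, because $\kappa\le2a$ and $\omega>2/3$. So $\mathbf D_3$ gives $f\le\varepsilon N^{-c}$ on this set.

By Lemma 2.1, an interval of length $h$ then contains at most $CLN^{-c}$ lifetimes of a given block with $\bar G(T_k)\le g^*$. The conditional expected number of uncensored ones among them is at most $N^{-c'}$, for some $c'>0$. The probability that there are at least $j$ of them is at most $N^{-c'j}$.

Take $j$ fixed and large, and use a union bound over the blocks and a cover of $[0,3N]$ by such intervals. Almost surely, for large $N$, each sum $\sum_ka_k(t)\delta_k(W_k-W_k^c)$ has a bounded number of nonzero terms, and each term is $O(L)$. Together with (4) and Lemmas 2.2 and 2.4, this gives $\|S_n[\delta W]\|=O(\varepsilon_n)$. We conclude by (17).

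Conversely, fix $z_0$ with $K(z_0)>0$. Suppose that $n$ is large and $\delta_nW_n\ge n^{c}$ for a fixed $c>0$. Then (9) gives $\bar G(Y_n)=o(1)$, so $t=Y_n+z_0h_n$ lies in $J$. Evaluating (1) at this point gives
$$\|\hat f_n-f\|+\|\hat f_{n-1}-f\|\ge K(z_0)\frac{\gamma_n}{h_n}\delta_nW_n-C\gamma_n.\tag{18}$$
If (S) fails, Lemma 2.5 and (18) give $\limsup\|\hat f_n-f\|/\varepsilon_n=\infty$ a.s. ∎

### *3.8. Proof of Theorem 2.3*

(i) It suffices to treat one interior point $t_1$ of $J$ with $f(t_1)G(t_1)>0$, with a constant that does not depend on $t_1$. If $\bar G(t_1)=0$, both estimators tend to $0$ at points slightly to the right of $t_1$, where $f>0$, and the claim follows.

Otherwise, put $v=(fG/\bar G)(t_1)$. Take a small interval $J_1\subset J$ around $t_1$, near which $f$, $\bar F$, $G$ and $\bar G$ vary by at most a factor $2$. For $T_k$ near $J_1$, Lemma 2.1 and (9) give
$$W_k=W_k^c=\frac{1+O(\sqrt{\log N/N})}{\bar G(T_k)}.$$
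Let $(m,n]$ be a full block. By (4) and (16), uniformly on $J_1$,
$$e_n-\frac{Q_n}{Q_m}e_m=S_n[1]+\frac\gamma hX+o(r_N),\qquad X(t)=\sum_ka_k(t)\Big(\frac{\delta_k}{\bar G(T_k)}-1\Big).$$
By Lemma 2.2, $\sum_ka_k(t)\ge cf(t_1)h/\gamma$. By Lemma 2.1, this sum has at most $Cf(t_1)h/\gamma$ nonzero terms. The Cauchy–Schwarz inequality gives $\sigma^2(t):=\mathbb E_TX(t)^2\ge cvh/\gamma$.

We use Kolmogorov's lower exponential bound [12, Lemma 8.1]. If a sum of independent centred variables bounded by $u$ has variance $\sigma^2$, then it exceeds $x\sigma$ with probability at least $e^{-x^2}$, provided $x$ is large and $xu/\sigma$ is small. Apply this with $x^2=(a/2)\log N$ to $\pm X(t)$, with the sign of $S_n[1](t)$. It yields
$$\mathbb P_T\big(|S_n[1](t)+(\gamma/h)X(t)|\ge c\sqrt v\,r_N\big)\ge N^{-a/2}.$$
There are $N^{a+o(1)}$ points of $J_1$ with disjoint windows $I_t$, and the corresponding events are $\mathbb P_T$-independent. Taking one block for each $N$, a.s. one of these events occurs for every large $N$. This proves (i).

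(ii) Let $f_0(t)=4e^{-t}(1-e^{-t})^3$ for $t\ge0$. Let $\varphi$ be smooth and supported in $[0,1]$, with $\int\varphi=0$ and $\max|\varphi|=1$. Take $n_j$ increasing rapidly, and put $\epsilon_j=\varepsilon^*_{n_j}$. Define intervals with disjoint interiors by
$$J_j=[\log(1/\epsilon_j),\ \log(1/\epsilon_j)+1]\ \text{ if }\rho>1,\qquad J_j=[1+2^{-j},\ 1+2^{1-j}]\ \text{ if }\rho\le1.$$
Each $J_j$ contains at least $\epsilon_j^{-1/4}$ disjoint intervals $[t_{ji},t_{ji}+\sqrt{\epsilon_j}]$. Choose indices $\vartheta_j$ among them uniformly and independently, and set
$$f_\vartheta(t)=f_0(t)+c_1\sum_j\epsilon_j\,\varphi\big((t-t_{j\vartheta_j})/\sqrt{\epsilon_j}\big).$$
For small $c_1$, this is a density with a Lipschitz derivative, and $f_0/2\le f_\vartheta\le2f_0$. So it has the properties required in the statement.

The observation $(Y,\delta)$ has subdensities $f_\vartheta\bar G$ and $\rho\bar F_\vartheta\bar G$. Changing $\vartheta_j$ alone changes $f_\vartheta$ and $\bar F_\vartheta$ by at most $c_1\epsilon_j$, on a set of length $2\sqrt{\epsilon_j}$. The $\chi^2$ divergence between the two laws is therefore at most
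$$Cc_1^2\,\epsilon_j^{5/2}\sup_{t\in J_j}e^{(1-\rho)t}\le Cc_1^2\,\frac{\log n_j}{n_j}.$$
For $n_j$ observations, the Kullback–Leibler divergence is at most $Cc_1^2\log n_j$, while the logarithm of the number of hypotheses is at least $c\log n_j$.

Take $c_1$ small and condition on the other coordinates of $\vartheta$. By Fano's inequality [19, Chapter 2], every guess of $\vartheta_j$ is wrong with probability at least $1/2$. So $\|f_{n_j}-f_\vartheta\|\ge c_1\epsilon_j/2$ with probability at least $1/2$. By Fatou's lemma, this happens for infinitely many $j$ with probability at least $1/2$. By Fubini's theorem, the same is true for some fixed $\vartheta$. ∎

### *3.9. Proof of the Corollaries*

For Corollary 2.1, $f\le C\bar G$ implies (V). If there is no such $C$, then $fG/\bar G=f/\bar G-f$ is unbounded on $J$. Theorems 2.1, 2.2 and 2.3(i) give both equivalences.

In Corollary 2.2 we have $d=0$, $\mathbf D_3$ holds, and $f\le C\bar G^{1/\rho}$. So (V) always holds if $\rho\le1$. If $\rho>1$, it holds as soon as $g_n^{1/\rho}=O(\varepsilon_n)$, because $u^{1/\rho}\le1+u$. In part (b), $g_n\asymp(\varepsilon_n^*)^{\max(\rho,1)}$, and Theorem 2.1 applies.

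For part (a), note that $L_n\bar G(s_n)\asymp L_n^{1+\rho}n^{-\rho}$. If $\rho\le2/3$ and $\varepsilon_n=r_n$, this is at least $c\log n$, so Theorem 2.2 applies. If $\rho>2/3$, take
$$L_n=n^{\rho/(1+\rho)}(\log\log n)^{1/(1+\rho)}.$$
Then (S) holds. For $\rho\le4$, the rate $\varepsilon_n=\gamma_nL_n/h_n$ is admissible, and $g_n^{1/\rho}=n^{-1/(1+\rho)+o(1)}=O(\varepsilon_n)$. Theorem 2.2 gives the upper bound.

Suppose that $\delta_nW_n=o(L_n)$ with positive probability. By Egorov's theorem, $\delta_nW_n=O(\eta_nL_n)$ with positive probability, for some deterministic $\eta_n\to0$. We may enlarge $(\eta_n)$ so that it lies in $\mathcal{GS}(0)$ and still tends to $0$. But (S) fails for $(\eta_nL_n)$, which contradicts Lemma 2.5. So $\limsup\delta_nW_n/L_n>0$ a.s., and (18) gives the lower bound. ∎

### *3.10. Proof of Proposition 2.1*

Take $C_1$ uniform on $[2,3]$. For lifetimes in $[0,1]$ we then have
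$$\hat f_n(t)=\frac1{n+1}\sum_{k\le n}h_k^{-1}K\Big(\frac{t-T_k}{h_k}\Big).$$
Put $n_i=2^i$ and $H_i=h_{n_i}$. Choose $z_0$ with $K(z_0)>0$ and a small $\zeta>0$, and let
$$A_i^+=\tfrac12-z_0H_i+[0,\zeta H_i],\qquad A_i^-=[0,\zeta H_i].$$
For large $i$ and $(1-\zeta)n_i<k\le n_i$, the function $x\mapsto K((\frac12-x)/h_k)$ is at least $K(z_0)/2$ on $A_i^+$ and vanishes on $A_i^-$.

Independently, give each $j\in\mathbb Z$ a fair sign, a uniform variable $V_j$, and a type $i\ge i_0$ with probability $p_i=i^{-6}H_i$ (otherwise no type). An index $j$ of type $i$ covers the times $j,\dots,j+i^4-1$. A covered time $k$ is controlled by the covering index of highest type, the earliest in case of a tie. We then use $V_k$ to draw $T_k$ uniformly from $A_i^\pm$, according to the type and sign of that index.

Controlled times contribute a subdensity of at most $\sum_{i\ge i_0}i^{-2}/\zeta\le1/2$, for $i_0$ large. So the law of $T_k$ at uncovered times can be chosen to make the marginal uniform on $[0,1]$.

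The variables $(T_l)_{l\le0}$ depend only on indices $j\le0$. These indices affect $(T_l)_{l\ge k}$ only if one of them covers time $k$. Hence
$$\beta(k)\le2\sum_{i^4>k}i^4p_i=O\big(e^{-ck^{1/4}}\big).$$

We have $n_ip_i\to\infty$, and an index of type $i$ overlaps another of type at least $i$ with probability $o(1)$. So, with probability tending to one, at least $cn_ip_i$ indices of type $i$ each control $i^4$ times in $((1-\zeta)n_i,n_i]$. Given everything but the signs, $\hat f_{n_i}(1/2)$ is then a constant plus a Rademacher sum of variance at least
$$c\,n_ip_i\,\frac{i^8}{(n_iH_i)^2}=\frac{c\,i^2}{n_iH_i}.$$
By symmetry and the Paley–Zygmund inequality, $|\hat f_{n_i}(1/2)-1|\ge cn_i^{-2/5}\log n_i$ with probability bounded below. This therefore happens infinitely often with positive probability, whereas the bound in (2) is $O(n^{-2/5}\sqrt{\log n})$. ∎
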